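# Separating systematic errors from stationary signals when time is a confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to remove systematic errors from a light curve of length $n$, using $d$ other stars drawn independently from the same population. The signals are weakly stationary with arbitrary spectra and are uncorrelated with the errors. Both have sub-Gaussian marginals on a common known scale. No rank, smoothness or mixing condition is imposed. We give a polynomial-time method whose mean squared error is at most $(1+n/d)\rho$, up to logarithmic factors and a term of order $1/n$. Here $\rho$ is the best worst-case error available to an observer who knows the second moments of the systematics. The rate is minimax optimal up to logarithms.

## 1. Introduction

This paper addresses a problem left open by Schölkopf et al. (2015). Their half-sibling regression predicts a star from other stars recorded by the same instrument and subtracts the prediction. Its justification treats the exposures as i.i.d. On Kepler data, they found that it also removes intrinsic variability, because independent stars with similar frequencies predict each other within a finite window. Time is then a confounder. They noted that the difficulty grows if time also drives the instrument, and they expected identifiability when the signals share no strong frequencies.

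We allow shared frequencies and an arbitrary dependence of the instrument on time. What we use is that *the stars do not share a clock*: across the population, their second moments are invariant under time shifts. Under the assumptions of Section 2, about as many stars as exposures are nearly as useful as knowing the second moments of the systematics. In particular, if $d\ge n\log^2n$, uniformly consistent reconstruction is possible without this knowledge exactly when it is possible with it. There are examples where our error is of order $1/n$ up to logarithms, while every method that ignores the order of the exposures has constant error.

Related methods in astronomy subtract common trends (Tamuz et al., 2005; Smith et al., 2012) or fit parametric kernels (e.g., Fortune et al., 2026). Guarantees for factor models typically require weak serial dependence (Bai, 2003) or independent noise entries (Zhang et al., 2022). Whitening by an estimated Toeplitz matrix has been analyzed under regularity conditions on the spectral density (Vinogradova et al., 2015; Tian & Yao, 2022). We know of no earlier comparison with the known-instrument error that holds for all spectra and all shapes of the systematics.

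Section 2 develops the method and proves the upper and lower bounds. Section 3 applies them to two instrument models, and Section 4 concludes.

## 2. Spectral Half-Sibling Regression

Fix the unobserved trajectory $N=(N_1,\dots,N_n)$ of the instrument. All expectations are conditional on it. We observe a target and $d$ half-siblings,

$$Y=Q+S,\qquad X_i=Q_i+S_i\quad(i=1,\dots,d),$$

all in $\mathbb R^n$, with $n,d\ge2$. We wish to reconstruct the signal $Q$. One may think of $S_t=f(N_t)$, where each star has its own response $f$, but we only assume the following.

**(A1)** The pairs $(Q,S),(Q_1,S_1),\dots,(Q_d,S_d)$ are i.i.d.

**(A2)** $T:=E[QQ^\top]$ is Toeplitz, and $E[QS^\top]=0$.

**(A3)** For a known $\sigma>0$, every coordinate $\xi$ of $Q$ or $S$ satisfies $E\xi^2\le\sigma^2$ and $P(|\xi|>\sigma x)\le2e^{-x^2/2}$ for $x>0$.

Since (A2) concerns the population, each star may have its own spectrum. Periodic signals with random phases are allowed, even if all have the same period. Assumption (A3) covers variables bounded by $\sigma$ and centered Gaussians of variance at most $\sigma^2$.

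Put $L:=E[SS^\top]$, $\Sigma:=L+T$ and $e_\omega:=(e^{i\omega t})_{t=1}^n$. For $M\succeq0$, let $\|G\|_M^2:=\operatorname{tr}(GMG^*)$. We write $\circ$ for the entrywise product, and $C,c$ for positive absolute constants. The *error* of an estimate is $\frac1nE\|\hat Q-Q\|^2$. A fixed filter $\hat Q=Y-GY$ has

$$E\|\hat Q-Q\|^2=E\|S-GY\|^2=\|I-G\|_L^2+\|G\|_T^2.\tag{1}$$

### 2.1 Known Instrument

Some systematics cannot be removed at all. If the instrument adds a sinusoid of unknown amplitude, and the star may oscillate at the same frequency, the two cannot be told apart. We first quantify this limitation, using the framework of robust filtering (Kassam & Poor, 1985).

**Definition 1.**

$$\rho(L):=\frac1n\min_{G\in\mathbb R^{n\times n}}\Big(\|I-G\|_L^2+\sigma^2\max_\omega\|Ge_\omega\|^2\Big).$$

We write $\rho=\rho(L)$ and denote a minimizer by $G^\circ$. By the Carathéodory–Toeplitz theorem, a positive semidefinite Toeplitz matrix $M$ with diagonal $v$ equals $\int e_\omega e_\omega^*\,\mu(d\omega)$ for a measure $\mu$ of mass $v$. Hence

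$$\|G\|_M^2\le v\max_\omega\|Ge_\omega\|^2.\tag{2}$$

For $g\in\mathbb R^n$, let $\|g\|_A:=\max\{w^\top g:\ \max_\omega|w^\top e_\omega|\le1\}$. By duality, this is the smallest total amplitude of sinusoids that sum to $g$ (cf. Tang et al., 2013). The strength of the largest *clock* in the instrument is

$$\kappa(L):=\max\big\{\|g\|^2/n:\ gg^\top\preceq L,\ \|g\|_A\le\sigma\big\}.$$

**Proposition 1.** *Let $L\succeq0$ have diagonal at most $\sigma^2$ and eigenvalues $\lambda_j(L)$.*

*(a) The filter $G^\circ$ has error at most $\rho$ in every model satisfying (A1)–(A3) with this $L$. In one such model, every estimator has error at least $\rho$, even if it knows all distributions.*

*(b) We have $\tfrac12\kappa(L)\le\rho\le\sum_j\min\{\kappa(L),\lambda_j(L)/n\}$.*

Suppose that $S_t=f(N_t)$, with equicontinuous responses on a fixed compact metric space. Partition the space into $K$ cells on which they oscillate by at most $\varepsilon$. Then $\sum_{j>K}\lambda_j(L)\le n\varepsilon^2$, so (b) gives $\rho\le K\kappa+\varepsilon^2$. For such instruments, clocks are the only obstruction: $\rho\to0$ if and only if $\kappa\to0$.

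**Proof.** The first claim follows from (1) and (2). For real $G$, equality in (2) is attained at some $M=v\operatorname{Re}(e_\omega e_\omega^*)$. The expression (1) is convex in $G$ and linear in $T$, and the admissible $T$ form a compact convex set. The minimax theorem therefore gives a $T$ for which the minimum of (1) over $G$ is $n\rho$. Take $Q\sim\mathcal N(0,T)$ and $S\sim\mathcal N(0,L)$ independent. The Bayes estimator is then a linear filter, which proves (a).

If $g$ is admissible for $\kappa(L)$, then

$$\|g\|\le\|(I-G^\circ)g\|+\|G^\circ g\|\le\|I-G^\circ\|_L+\sigma\max_\omega\|G^\circ e_\omega\|\le\sqrt{2n\rho}.$$

Conversely, let $\Omega$ be the posterior covariance of $S$ in the Gaussian model above. Then $\operatorname{tr}\Omega=n\rho$. Comparison with the estimates $0$ and $Y$ gives $\Omega\preceq L$ and $\Omega\preceq T$.

Let $g$ be a top eigenvector of $\Omega$ with $\|g\|^2=\lambda_1(\Omega)$. Then $gg^\top\preceq L$. Also $gg^\top\preceq T$, which implies $\|g\|_A\le\sigma$ by (2). Thus $\lambda_j(\Omega)\le\min\{n\kappa(L),\lambda_j(L)\}$ for all $j$. ∎

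### 2.2 Periodic Signals

From now on, $L$ is unknown. The idea is to predict a light curve from itself, with the other stars as training examples. By (A2),

$$E\|Y-GY\|^2=E\|S-GY\|^2+E\|Q\|^2-2\operatorname{tr}(GT).\tag{3}$$

Among filters with $\operatorname{tr}(GT)=0$, the observable loss on the left differs from (1) by a constant. This device underlies image analysis (Guttman, 1953) and self-supervised denoising (Batson & Royer, 2019). Tachella et al. (2025) use it for correlated noise. Our task is to show that the constraint costs little and that the filter can be learned from few stars.

The simplest case is a circulant $T$. The Fourier coefficients of $Q$ are then uncorrelated, so those of $Y$ act as half-siblings of one another.

**Proposition 2.** *Assume (A2), with $T$ circulant of diagonal at most $\sigma^2$, and $\delta:=\sqrt\rho/\sigma<1$. Replace each discrete Fourier coefficient of $Y$ by its residual after population least squares regression on the others. The result has error at most $\rho/(1-\delta)^2$.*

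**Proof.** Work in the unitary Fourier basis, where $T$ is diagonal. By (3), the regression minimizes the error among filters with zero diagonal. The diagonal part $H$ of $G^\circ$ has entries $e_\omega^*G^\circ e_\omega/n$, of modulus at most $\delta$. The filter $G=(I-H)^{-1}(G^\circ-H)$ has zero diagonal, and $I-G=(I-H)^{-1}(I-G^\circ)$. Since $\|G^\circ-H\|_T\le\|G^\circ\|_T$, the claim follows from (1) and (2). ∎

### 2.3 General Signals

Two difficulties remain.

(i) Frequencies off the Fourier grid leak into all coefficients. We handle this by subtracting from a filter its average over time shifts.

(ii) A regression on $n$ inputs can overfit a strong shared oscillation. We therefore keep only the inputs along which the catalog varies much more than a stationary reference. This step is a form of whitened PCA (cf. Leeb & Romanov, 2021).

Fix an integer $1\le m\le n$, which regularizes the longest lags, and put $\ell:=2+\log(n/m)$. For a matrix $G$ with diagonal sums $g_j:=\sum_{t-s=j}G_{ts}$, define

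$$(\Pi G)_{ts}:=\frac{g_{t-s}}{n+m-|t-s|},\qquad\bar G:=G-\Pi G.$$

For $y\in\mathbb R^n$, let $T_y$ be the symmetric Toeplitz matrix whose entry at lag $j\ge0$ is

$$\sum_{s=1}^{n-j}y_sy_{s+j}\left[\frac2n+3\ell\Big(2-\frac j{n+m}\Big)\Big(\frac1{m+s+j-\frac12}+\frac1{m+n+\frac12-s}\Big)\right].\tag{4}$$

Split the half-siblings into two groups of nearly equal size, with empirical means $\hat E_1$ and $\hat E_2$. Put $\hat\Sigma_k:=\hat E_k[XX^\top]$ and

$$\beta:=C_0\,\sigma^2\ell^2\Big(1+\frac{n\log^2(nd)}d\Big),$$

where $C_0$ is a sufficiently large absolute constant.

**Definition 2.**

1. Set $B:=\hat E_1[T_X]+\beta I$.
2. Solve $\hat\Sigma_1w=\lambda Bw$, and let the columns of $W$ be the $B$-orthonormal eigenvectors with $\lambda>6$.
3. Among matrices of the form $\Gamma=FW^\top$, let $\hat\Gamma$ minimize $\hat E_2\|X-\bar\Gamma X\|^2+\|\Gamma\|_B^2$.
4. Return $\hat Q:=Y-(\hat\Gamma-\Pi\hat\Gamma)Y$.

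If $W$ has no columns, then $\hat\Gamma=0$. The computation consists of one eigenproblem and one ridge regression.

**Theorem 3.** *Under (A1)–(A3),*

$$\frac1nE\|\hat Q-Q\|^2\le C\ell^2\Big(1+\frac{n\log^2(nd)}d\Big)\rho(L)+C\sigma^2\frac mn.\tag{5}$$

*In particular, if $\rho(L)\le r\sigma^2$ for a known $r\in[1/n,1]$, the choice $m=\lceil rn\rceil$ gives error at most*

$$C\sigma^2r\Big(2+\log\frac1r\Big)^2\Big(1+\frac{n\log^2(nd)}d\Big).\tag{6}$$

With $m=1$, the method needs no input other than $\sigma$, and $\ell$ is of order $\log n$.

The main step is the next lemma. It shows that, once a filter has been averaged over shifts, its response to *any* light curve is bounded by the response of the original filter to a stationary signal.

**Lemma 4.** *Let $T_*:=E[T_Y]$. For all real $G$ and $y$:*

*(a) $T_y\succeq0$, and its diagonal equals $\sum_t\gamma_ty_t^2$ for fixed $\gamma_t\ge0$ with $\sum_t\gamma_t\le13\ell^2$.*

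*(b) $\|(\Pi G)y\|\le\|G\|_{T_y}$.*

*(c) $T\preceq T_*$ and $|\operatorname{tr}(\bar GT)|\le\sigma\sqrt m\,\|G\|_{T_*}$.*

**Proof.** Let $(Z^hy)_s:=y_{s+h}$, where entries outside $\{1,\dots,n\}$ are zero. The matrix $R_y:=\sum_{h\in\mathbb Z}(Z^hy)(Z^hy)^\top$ is Toeplitz, with diagonal $\|y\|^2$. For $u\ge0$ define

$$a_t:=e^{-u(n+1/2-t)},\quad b_t:=e^{-u(t-1/2)},\quad K_{ts}:=e^{-u|t-s|},\quad\nu:=\|a\|^2=\|b\|^2.$$

Let $\pi(du):=2e^{-2um}du$ on $(0,\infty)$, a measure of mass $1/m$. Since $\nu\le\min\{n,1/(2u)\}$, we have $\int\nu\,d\pi\le\ell$.

We will use the Schur product theorem together with

$$bb^\top\preceq K,\qquad\nu\,bb^\top\preceq2R_b.\tag{7}$$

The first inequality holds because $K-bb^\top$ is the covariance of an Ornstein–Uhlenbeck process conditioned on its value at time $1/2$. For the second, note that

$$e^{-uh}b=Z^hb+e^{-un}Z^{h-n}b\qquad(0\le h<n).$$

Take the inner product with any vector, square, sum over $h$, and use $\nu\le\sum_{h=0}^{n-1}e^{-2uh}$. By time reversal, (7) also holds for $a$.

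Let $\Phi_{ts}:=1-|t-s|/(n+m)$. This Fejér matrix equals $\int e_\xi e_\xi^*\,\varphi(d\xi)$ for a symmetric probability measure $\varphi$. Put

$$M_y:=\int K\circ(R_{a\circ y}+R_{b\circ y})\,d\pi.$$

Integrating the exponentials shows that (4) is

$$T_y=3\ell\,(M_y+\Phi\circ M_y)+\tfrac2nR_y.$$

All terms are positive semidefinite. The weights on the diagonal sum to at most $12\ell^2+2$, which gives (a).

For (b), let $G':=G-\frac12\Phi\circ G$. We have $\Phi\circ G=\int\operatorname{diag}(e_\xi)\,G\operatorname{diag}(e_\xi)^*\,\varphi(d\xi)$. Jensen's inequality thus gives $\|\Phi\circ G\|_M\le\|G\|_{\Phi\circ M}$, and so

$$2\ell\,\|G'\|_{M_y}^2\le\tfrac52\ell\,\|G\|^2_{M_y+\Phi\circ M_y}\le\|G\|_{T_y}^2.\tag{8}$$

For $j=t-s$, we have $a_tb_s=e^{-u(n-j)}$ and $b_ta_s=e^{-u(n+j)}$. Therefore

$$\begin{aligned}\frac1{n+m-|j|}&=\Big(1-\frac{\Phi_{ts}}2\Big)\Big(\frac1{n+m-j}+\frac1{n+m+j}\Big)\\&=\Big(1-\frac{\Phi_{ts}}2\Big)\int(a_t^2b_s^2+b_t^2a_s^2)\,d\pi.\end{aligned}\tag{9}$$

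Since $a_tb_s$ depends only on $t-s$, it follows that $x^\top(\Pi G)y$ is the $\pi$-integral of

$$\sum_h\big\langle a\circ Z^h(a\circ x),\ G'\big(b\circ Z^h(b\circ y)\big)\big\rangle\tag{10}$$

plus the same expression with $a$ and $b$ exchanged.

The squared norms of the left factors in (10) sum to $\nu\|a\circ x\|^2\le\nu\|x\|^2$. Those of the right factors sum to $\|G'\|^2_{(bb^\top)\circ R_{b\circ y}}$. By Cauchy–Schwarz and (7), expression (10) is at most $\sqrt\nu\,\|x\|\,\|G'\|_{K\circ R_{b\circ y}}$. Applying Cauchy–Schwarz over $u$ and the two terms gives

$$\|(\Pi G)y\|^2\le2\ell\,\|G'\|_{M_y}^2.$$

Together with (8), this proves (b).

For (c), note that $T_y$ is linear in $yy^\top$. Thus (A2) gives $T_*=E[T_Q]+E[T_S]\succeq E[T_Q]$ and $E[R_{b\circ Q}]=R_b\circ T$. Taking $u=0$ in (7) yields $T\preceq\frac2nE[R_Q]\preceq T_*$.

The diagonal sums of $\bar G$ are $mg_j/(n+m-|j|)$. By (9),

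$$\operatorname{tr}(\bar GT)=m\int\Big(E\langle a^2\circ Q,G'(b^2\circ Q)\rangle+E\langle b^2\circ Q,G'(a^2\circ Q)\rangle\Big)d\pi,$$

with entrywise squares. Here $E\|a^2\circ Q\|^2\le\sigma^2\nu$, and (7) gives

$$\nu\,(bb^\top)\circ(bb^\top)\circ T\preceq2E[K\circ R_{b\circ Q}].$$

The first expectation is therefore at most $\sqrt2\,\sigma\|G'\|_{E[K\circ R_{b\circ Q}]}$ in absolute value, and the second is bounded symmetrically. Cauchy–Schwarz gives $|\operatorname{tr}(\bar GT)|\le2\sigma\sqrt m\,\|G'\|_{E[M_Q]}$. Now use (8) and $\ell\ge2$. ∎

We also need a standard concentration bound.

**Lemma 5.** *Let $\hat A$ be the mean of $k\in[d/3,d]$ independent copies of an $n\times n$ matrix $A\succeq0$ with $Ee^{\|A\|/\theta}\le2$. If $\beta\ge C\theta\log^2(nd)/d$, then with probability at least $1-(nd)^{-4}$,*

$$\tfrac12(EA+\beta I)\preceq\hat A+\beta I\preceq2(EA+\beta I).$$

**Proof.** Put $\tau=10\theta\log(nd)$ and $A'=A\,1\{\|A\|\le\tau\}$. Truncation changes some copy with probability at most $2d(nd)^{-10}$. It changes the expectation by at most $3\theta(nd)^{-5}\le\beta/10$ in norm.

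With $H=EA'+\beta I$, the centered matrix $H^{-1/2}(A'-EA')H^{-1/2}$ and its second moment both have norm at most $\tau/\beta$. By the matrix Bernstein inequality (Tropp, 2012), the mean of $k$ copies has norm above $1/4$ with probability at most $2ne^{-ck\beta/\tau}$. The claim follows. ∎

**Proof of Theorem 3.** By scaling, let $\sigma=1$. By (A3), Lemma 4(a) and Jensen's inequality, both $XX^\top$ and $T_X$ satisfy the hypothesis of Lemma 5 with $\theta=Cn\ell^2$. Let $\mathcal E_k$ be the event that its conclusion holds for both matrices in group $k$.

Condition on a first group in $\mathcal E_1$. Then $B$ is Toeplitz, its diagonal is at most $2(26\ell^2+\beta)\le4\beta$, and

$$T\preceq T_*,\qquad T_*+\beta I\preceq2B,\qquad\Sigma+B\preceq2(\hat\Sigma_1+B).\tag{11}$$

*Step 1: few inputs are kept.* Let $q$ be the number of columns of $W$. We have

$$\hat\Sigma_1\preceq2\Sigma+\beta I\preceq2L+4B.$$

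Every $w$ in the range of $W$ thus satisfies $w^\top Lw\ge w^\top Bw\ge\|w\|^2$. So $L$ has at least $q$ eigenvalues that are at least 1. By (2) with $M=I$,

$$n\rho\ge\min_G\big(\|I-G\|_L^2+\|G\|_I^2\big)=\sum_j\frac{\lambda_j(L)}{1+\lambda_j(L)}\ge\frac q2.\tag{12}$$

*Step 2: these inputs suffice.* Put $P=BWW^\top$ and $\Gamma^\circ=G^\circ P$, which has the form $FW^\top$. Expansion in the generalized eigenbasis gives

$$PBP^\top\preceq B,\qquad(I-P)(\hat\Sigma_1+B)(I-P)^\top\preceq7B.$$

By (2) and (11), it follows that

$$\|\Gamma^\circ\|_B^2\le\|G^\circ\|_B^2\le4\beta n\rho,\qquad\|G^\circ-\Gamma^\circ\|_\Sigma^2\le14\|G^\circ\|_B^2.$$

Moreover, $E\|S-G^\circ Y\|^2\le n\rho$, and Lemma 4(b) gives $E\|(\Pi\Gamma^\circ)Y\|^2\le2\|\Gamma^\circ\|_B^2$. The triangle inequality yields

$$E\|S-\bar\Gamma^\circ Y\|^2+\|\Gamma^\circ\|_B^2\le C\beta n\rho.\tag{13}$$

*Step 3: the normal equations.* Put $\Delta=\hat\Gamma-\Gamma^\circ$ and

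$$D^2:=\hat E_2\|\bar\Delta X\|^2+\|\Delta\|_B^2,\qquad D_0^2:=\hat E_2\|S-\bar\Gamma^\circ X\|^2+\|\Gamma^\circ\|_B^2.$$

Inside $\hat E_2$, the letters $Q,S$ denote the two parts of $X$. The derivative of the ridge objective at $\hat\Gamma$ in the direction $\Delta$ vanishes. Hence

$$D^2=\hat E_2\langle X-\bar\Gamma^\circ X,\bar\Delta X\rangle-\operatorname{tr}(\Gamma^\circ B\Delta^\top)\le D_0D+\hat E_2\langle Q,\bar\Delta X\rangle.\tag{14}$$

On $\mathcal E_2$, we have $\Sigma+B\preceq2(\hat\Sigma_2+B)$ and $\hat E_2[T_X]\preceq4B$. Writing $\Delta=\bar\Delta+\Pi\Delta$ and using Lemma 4(b), we obtain

$$\|\Delta\|_{\Sigma+B}^2\le2\big(2\hat E_2\|\bar\Delta X\|^2+9\|\Delta\|_B^2\big)\le18D^2.\tag{15}$$

*Step 4: the signal is hardly fitted.* If $q=0$, then $D=0$, so assume $q\ge1$. Choose a basis $V$ of the range of $W$ with $V^\top(\Sigma+B)V=I_q$. Then $\Delta=FV^\top$, where the Frobenius norm of $F$ is $\|F\|_{\mathrm F}=\|\Delta\|_{\Sigma+B}$.

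For one star, let the $n\times q$ matrix $\Xi$ represent the linear functional $F\mapsto\langle Q,\overline{FV^\top}X\rangle$. By (A2), $E\Xi$ represents $F\mapsto\operatorname{tr}(\overline{FV^\top}\,T)$. On $\mathcal E_2$, Lemma 4(c), (11) and (15) give

$$\hat E_2\langle Q,\bar\Delta X\rangle\le\big(\sqrt{2m}+\sqrt{18}\,\|\hat E_2\Xi-E\Xi\|_{\mathrm F}\big)D.\tag{16}$$

By Lemma 4(b), $\|\Xi\|_{\mathrm F}^2\le2\|Q\|^2U$, where $U:=\operatorname{tr}\big(V^\top(XX^\top+T_X)V\big)$. By (11), $EU\le2q$. Since $\|V\|^2\le1/\beta$, both $U$ and $\|Q\|^2$ are sub-exponential on the scale $Cn$. Splitting according to whether $\|Q\|^2\le Cn\log n$ gives $E\|\Xi\|_{\mathrm F}^2\le Cnq\log n$.

The stars in the second group are independent of $V$ and of each other. Therefore, by (12),

$$E\|\hat E_2\Xi-E\Xi\|_{\mathrm F}^2\le\frac{Cnq\log n}d\le C\beta n\rho.$$

Combining this with (13), (14) and (16) gives $E[D^21_{\mathcal E_2}]\le C(\beta n\rho+m)$.

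*Step 5: the target star.* On $\mathcal E_1\cap\mathcal E_2$, taking the expectation over $Y$ alone gives

$$E\|\bar\Delta Y\|^2\le2\|\Delta\|^2_{\Sigma+T_*}\le4\|\Delta\|^2_{\Sigma+B}\le72D^2.$$

Since $\hat Q-Q=S-\bar\Gamma^\circ Y-\bar\Delta Y$, this event contributes at most $C(\beta n\rho+m)$ to $E\|\hat Q-Q\|^2$.

Its complement has probability at most $4(nd)^{-4}$. Comparison with $\Gamma=0$ always gives $\|\hat\Gamma\|_{\mathrm F}^2\le\hat E_2\|X\|^2$. The map $G\mapsto\bar G$ is a Frobenius contraction, because $\Pi$ is self-adjoint with eigenvalues in $[0,1]$. Given the half-siblings, the expected squared loss is thus at most $4n\hat E_2\|X\|^2+2n$, which has $L^2$ norm at most $Cn^2$. By Cauchy–Schwarz, the complement contributes at most $C\le Cm$. Dividing by $n$ proves (5), and (6) follows. ∎

### 2.4 Optimality

Proposition 1(a) shows that $\rho(L)$ is a lower bound for each instrument separately. The factor $1+n/d$ is necessary in the minimax sense.

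**Proposition 6.** *Let $C\log n/n\le r\le1$. For every estimator there is a Gaussian model satisfying (A1)–(A3) and $\rho(L)\le r\sigma^2$ in which its error is at least*

$$c\,\sigma^2\min\{1,\ r(1+n/d)\}.$$

**Proof.** Let $\sigma=1$ and $Q\sim\mathcal N(0,I)$, independent of $S$. If $L$ is the projection onto $\lfloor rn\rfloor$ coordinates, then $\rho(L)\le r$ and the Bayes error is at least $r/4$. It remains to treat $d<n$ with $r$ below a small constant. In this case $n$ is large.

Choose $k=\lfloor rn/C_1\rfloor$, so that $\log n\le k\le n/16$. Let $F\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/(C_2k))$ entries. Give star $i$ the systematics $F\alpha_i$, with independent $\alpha_i\sim\mathcal N(0,I_k)$, where $i=0$ is the target. For suitable absolute constants $C_2,C_3$, the following event $\mathcal F$ has probability at least $1-n^{-8}$:

$$\text{all rows of }F\text{ have norm}\le1,\qquad F^\top F\succeq\frac n{4C_2k}I,\qquad\max_\omega\|F^\top e_\omega\|^2\le C_3n.$$

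The first and third statements follow from chi-squared tail bounds and a grid of $n^2$ frequencies. The second holds because a standard Gaussian $n\times k$ matrix has a singular value below $\sqrt n-\sqrt k-x$ with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001).

On $\mathcal F$, (A3) holds. The orthogonal projection onto the range of $F$ shows that $\rho\le4C_2C_3k/n$, which is at most $r$ for $C_1=4C_2C_3$.

Now reveal all $\alpha_i$ to the estimator. Each row of $F$ has posterior precision $\Lambda=C_2kI+\sum_{i=0}^d\alpha_i\alpha_i^\top$. By Cauchy–Schwarz, the Bayes error is

$$E[\alpha_0^\top\Lambda^{-1}\alpha_0]\ge\frac{(E\|\alpha_0\|^2)^2}{E[\alpha_0^\top\Lambda\alpha_0]}=\frac{k^2}{(C_2+1)k^2+(d+2)k}\ge c\min\{1,k/d\}.$$

Clipping each estimate of $S_t$ to $[-\|\alpha_0\|,\|\alpha_0\|]$ cannot increase the error on $\mathcal F$. After clipping, the complement contributes at most $Ckn^{-4}$, which is negligible since $d<n$. Hence some $F\in\mathcal F$ gives the claimed error. ∎

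**Corollary 7.** *Fix $\sigma$ and let $d\ge n\log^2n$. Let $\mathcal L_n$ be any nonempty set of positive semidefinite $n\times n$ matrices with diagonal at most $\sigma^2$. There are estimators whose error tends to zero uniformly over all models satisfying (A1)–(A3) with $L\in\mathcal L_n$ if and only if $\sup_{L\in\mathcal L_n}\rho(L)\to0$.*

**Proof.** Necessity is Proposition 1(a). For sufficiency, use (6) with $r=\max\{1/n,\sup_{\mathcal L_n}\rho/\sigma^2\}$, and note that $n\log^2(nd)/d$ is bounded. ∎

## 3. Applications

### 3.1 A Shared Frequency

Let $n\ge8$ be a power of two and $z_t=(-1)^t$. Let $p\in\{\pm1\}^{n/4}$ be the Rudin–Shapiro sequence, whose Fourier transform is bounded by $\sqrt{n/2}$ (Rudin, 1959). Put

$$N=(z_1,\dots,z_{n/2},\,p,\,-p),\qquad S=\alpha N,\qquad Q=\alpha'z,$$

where $\alpha,\alpha'\sim\mathcal N(0,\sigma^2)$ are drawn independently for each star. All stars oscillate at one frequency, which the instrument follows for half of the record.

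Call a method *order-blind* if permuting the exposures of all stars permutes its output in the same way. This includes subtraction of principal components, and half-sibling regression with any learner that treats the exposures symmetrically.

**Proposition 8.** *In this model, every order-blind method has error at least $\sigma^2/2$, for every $d$. Least squares regression on the true $N$ has error $\sigma^2/4$. For $d\ge n$, Definition 2 with $m=1$ has error at most $C\sigma^2\log^4n/n$.*

**Proof.** Both $N$ and $z$ are sign vectors with sum zero, so some permutation exchanges them. It preserves the law of the data and exchanges the roles of signal and systematics. An order-blind estimate $\hat S=Y-\hat Q$ therefore satisfies $E\|\hat S-S\|^2=E\|\hat S-Q\|^2$. The two sides sum to at least $\frac12E\|S-Q\|^2=n\sigma^2$.

Since $N^\top z=n/2$, regression on $N$ returns $\hat S=(\alpha+\alpha'/2)N$, with error $\sigma^2/4$.

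Finally, $w=\frac2n(0,p,-p)$ satisfies $w^\top N=1$ and $|w^\top e_\omega|^2\le8/n$. The filter $Nw^\top$ gives $\rho\le8\sigma^2/n$, and Theorem 3 applies. ∎

### 3.2 A Drifting Nonlinear Instrument

We next let time drive the instrument arbitrarily, except at an unknown subset of exposures where its state is random.

**Proposition 9.** *Let $N_t\in[0,1]^k$. Suppose that the $N_t$ with $t$ in a fixed set $J$, $|J|\ge\eta n$, are independent and uniform. The remaining states are arbitrary. Assume (A3) and $S_t=f(N_t)$, where the random response $f$ is $M$-Lipschitz for the maximum norm and $\int f=0$. Then, with probability at least $1-1/n$ over $N$,*

$$\rho\le C(M^2+\sigma^2)\Big(\frac{\log n}{\eta n}\Big)^{2/(2+k)}.$$

The condition $\int f=0$ fixes the offset, which is a sinusoid of frequency zero. Under (A1)–(A3), with $d\ge n$ and $\eta$ fixed, Theorem 3 gives the rate $n^{-2/(2+k)}$ up to logarithms. This is the classical rate for regression on an *observed* i.i.d. covariate in white noise (Stone, 1982). Our method knows neither $N$, $J$, $k$ nor the stellar spectra.

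**Proof.** Put $1/h=\lfloor(c|J|/\log n)^{1/(2+k)}\rfloor$. If this integer is zero, the claim follows from $\rho\le\sigma^2$. Otherwise, divide $[0,1]^k$ into $K=h^{-k}$ cubes of side $h$, and let $J_i$ be the times in $J$ at which cube $i$ is visited. By a Chernoff bound, all $|J_i|\ge|J|/(2K)$, except with probability $1/(2n)$.

Let $\mu_i(y)$ be the mean of $y$ over $J_i$. For $N_t$ in cube $i$, define

$$(Gy)_t:=\mu_i(y)-\frac1K\sum_{j=1}^K\mu_j(y).$$

The Lipschitz condition and $\int f=0$ give $|(GS)_t-S_t|\le2Mh$.

Given the sizes, each $J_i$ is a uniformly random subset of $J$. Apply Hoeffding's inequality for sampling without replacement on a grid of $n^2$ frequencies. Except with probability $1/(2n)$, it shows that for all $i$ and $\omega$, the value $\mu_i(e_\omega)$ lies within $C\sqrt{K\log n/|J|}$ of the mean of $e_\omega$ over $J$. This common mean cancels in $Ge_\omega$. Thus

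$$\rho\le4M^2h^2+C\sigma^2K\log n/|J|,$$

which is the claimed bound. ∎

## 4. Conclusion

Under (A1)–(A3), a catalog of about $n$ stars can replace knowledge of the instrument's second moments, at a logarithmic cost. Shared frequencies and a time-driven instrument obstruct reconstruction essentially only to the extent that they would for an observer with that knowledge.

The benchmark $\rho$ is a worst case over stellar spectra and over laws with given second moments, so nonlinear methods may do better for particular populations. We also bound signals and systematics on a common scale, which makes the guarantee conservative when the systematics are much larger than the signals. We have not determined whether the logarithms are necessary, and we have not tested the method on telescope data.
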